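\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Lee}{\mathrm{Lee}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
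\newtheorem{example}{Example}

\title{\bf Do Not Trim the Noise:\\ Lee Bounds in a Sample Selection Model\\ with Randomly Drawn Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lee's (2009) bounds allow attrition to depend on everything in the observed outcome, including its measurement noise.
This article studies outcomes that average $J$ bounded measurements, drawn independently for each respondent after attrition is determined.
The distribution of the measurements may differ arbitrarily across respondents, and no shape restriction or excluded instrument is used.
We derive sharp bounds on Lee's parameter under exact or stochastic monotonicity.
Under a continuity condition at the trimming point, a Lee bound differs from its noise-free counterpart by $(1+o(1))\kappa/(2J)$ for an explicit $\kappa$, whereas the sharp bound differs by at most $(1+o(1))\pi^2\kappa/(6J^2)$.
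The latter is an equality when measurements take finitely many values and the respondents' distributions have a positive continuous density.
In that case we also find the exact limit of inference from $n$ individuals, when $J\to\infty$ and $\log J=o(\log n)$.
The smallest loss achievable by a uniformly valid confidence bound is asymptotic to $\pi^2\kappa/(6K^2)$, and a linear programme without tuning parameters attains it.
The explicit number $K$ equals $J$ once $n$ passes a threshold of size $4^{(1+o(1))J}$, and is asymptotic to $\sqrt{J\log n}$ when $J/\log n\to\infty$.
\end{abstract}

\section{Introduction}\label{sec:intro}

When outcomes in a randomised experiment are missing, a comparison of respondents need not estimate a causal effect.
The bounds of \cite{Lee2009} are the usual remedy if no instrument for response is available.
They discard the highest or the lowest outcomes in the arm with more respondents, and so bracket the average effect for the always-takers, who would respond in either arm.
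The resulting interval is often too wide to be useful.
\cite{Okamoto2025} weakens Lee's monotonicity assumption to a stochastic version, and narrows the interval by assuming that the treated outcome of the always-takers is symmetric.
The gain can be large, but it rests on the shape of a distribution that is never observed on its own.

The argument given for that restriction suggests another route.
\citet[Section 5.2]{Okamoto2025} attributes the variation in students' test results to chance, such as the fit between a student and the questions asked.
A researcher can control this kind of chance.
If each student's questions are drawn at random after the student has turned up, attendance cannot depend on the draw.
The same is true of products sampled for a quality audit, or of transactions sampled from a firm's records.
Trimming the observed scores ignores this knowledge, because it allows the additional respondents to be exactly those who were lucky.

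This article determines how much that knowledge is worth.
We observe $J$ measurements in $[0,1]$ for each respondent, drawn independently from a distribution specific to that respondent, which we call the type.
Attrition may depend on the type in any way permitted by stochastic monotonicity.
Theorem \ref{thm:id} gives the sharp bounds on Lee's parameter.
They can be much narrower than the Lee bounds even for $J=2$.

Our main results compare three bounds with the \emph{noise-free bound}, which Lee's method would give if each respondent's mean were observed exactly.
As $J\to\infty$, their distances from it are asymptotic to
\begin{equation}\label{eq:three}
\underbrace{\frac{\kappa}{2J}}_{\text{Lee bound}},\qquad
\underbrace{\frac{\pi^2\kappa}{6J^2}}_{\text{sharp bound}},\qquad
\underbrace{\frac{\pi^2\kappa}{6K^2}}_{\text{best confidence bound}}.
\end{equation}
Here $\kappa$ is the density of respondents' means at the trimming point, multiplied by the average measurement variance there and divided by the share of respondents retained.
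The integer $K\le J$ is an explicit function of $J$, the sample size $n$ and the number of possible measurement values.
The first expression holds under a continuity condition at the trimming point, and under that condition the second is an asymptotic upper bound.
The second is exact when measurements take finitely many values and types have a positive continuous density (Theorem \ref{thm:gain}).
The third holds in the same setting if also $\log J=o(\log n)$ (Theorem \ref{thm:limit}).
It is a lower bound for every uniformly valid procedure at each such population, and one procedure attains it at all of them.

The constant $\kappa$ cancels from the ratios in \eqref{eq:three}.
Under the conditions just listed, the share of Lee's noise-induced width that cannot be removed is therefore the same for every population.
It is asymptotic to $\pi^2/(3J)$ with unlimited data, and to $\pi^2/(3\log n)$ when $J$ is large relative to $\log n$.

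Section \ref{sec:id} presents the model and the sharp bounds, and Section \ref{sec:gain} measures the tightening.
Section \ref{sec:inference} treats inference.
Section \ref{sec:numerical} works out an example in which the bounds are available exactly, and Section \ref{sec:conclusion} concludes.
Proofs are in the Appendix.

\subsection*{Related Literature}

The trimming argument is due to \cite{HM1995} and \cite{Lee2009}, and our selection assumptions follow \cite{Okamoto2025}.
Narrower bounds have been obtained from covariates \citep{Lee2009,Semenova2025}, from the effort needed to reach a respondent \citep{Behaghel2015}, from a semiparametric selection model \citep{HH2020} and from secondary outcomes \citep{MP2013}.
\cite{KOO2026} extend the bounds to outcomes in metric spaces, including distributions, that are observed for each respondent.
Here only $J$ draws from each respondent's distribution are observed.
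Repeated measurements can point identify a two-component mixture when they are independent given the component \citep{HZ2003}.
We require independence only given the individual.

With binary measurements, our measurement model is the binomial true-score model of \cite{Lord1965}.
It is well known that this model identifies $J$ moments of the mixing distribution and that other functionals can be bounded by optimisation; see \cite{KW2021} for an application in economics.
Our confidence interval optimises over a confidence set for the observed distribution, as in \cite{LS1976} and \cite{IW2022}.
The $1/J$ bias from treating noisy averages as true values is also familiar \citep{JW2024}.
To our knowledge, the use of random measurement to tighten the Lee bounds and the last two expressions in \eqref{eq:three} are new.

The closest statistical results are those of \cite{TKV2017} and \cite{VKVK2019}.
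They show that the worst-case Wasserstein error in estimating a binomial mixing distribution is of order $1/J$ for short records and $1/\sqrt{J\log n}$ over a range of longer ones.
These rates are of order $1/K$ in our notation.
We find the faster rate $1/K^2$ for a trimmed mean at a fixed population, with its exact constant, for confidence bounds, and for any finite set of measurement values.

The proofs use the duality between polynomial approximation and moment matching, as in \cite{LNS1999} and \cite{CL2011}; the latter obtain an exact minimax constant for a mean absolute value under Gaussian noise.
The order of one-sided approximation on an interval goes back to \cite{Freud1955}.
Our constant comes from an extremal function of Beurling--Selberg type \citep{Vaaler1985,Littmann2006}.
The main technical step is to transfer that function to the simplex of types, where the resolution of polynomials varies from point to point.

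\section{Bounds under Random Measurement}\label{sec:id}

\subsection{Selection Model and the Lee Bounds}

Let $\cY\subseteq[0,1]$ be a compact set of measurement values containing $0$ and $1$.
Let $\cX$ be the set of probability distributions on $\cY$, with the weak topology.
The mean and variance of a type $x\in\cX$ are $\theta(x)$ and $v(x)$.
Individual $i$ has potential types $X_{1i},X_{0i}\in\cX$, potential response indicators $S_{1i},S_{0i}\in\{0,1\}$ and a treatment indicator $D_i$.
The model is
\begin{subequations}\label{eq:model}
\begin{align}
&(X_{1i},X_{0i},S_{1i},S_{0i},D_i,Y_{i1},\dots,Y_{iJ})\text{ is i.i.d. over } i=1,\dots,n,\\
&S_i=D_iS_{1i}+(1-D_i)S_{0i},\\
&(D_i,S_i)\text{ is observed, and }(Y_{i1},\dots,Y_{iJ})\text{ is observed if }S_i=1.
\end{align}
\end{subequations}
The outcome is the average $\bar Y_i$ of the $J$ measurements.
We call the law of $(X_{1i},X_{0i},S_{1i},S_{0i},D_i)$ the population, and maintain three assumptions.

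\begin{assumption}[Independent Assignment]\label{as:indep}
$D_i$ is independent of $(X_{1i},X_{0i},S_{1i},S_{0i})$, and $0<\PP[D_i=1]<1$.
\end{assumption}

\begin{assumption}[Stochastic Monotonicity]\label{as:mono}
$\PP[S_{0i}=1]>0$, and (i) $\PP[S_{1i}=1\mid S_{0i}=1]\ge\vartheta_L$ for a known $\vartheta_L\in(0,1]$; (ii) given $S_{0i}=1$, the pair $(X_{1i},X_{0i})$ is independent of $S_{1i}$.
\end{assumption}

\begin{assumption}[Random Measurement]\label{as:random}
Given $(X_{1i},X_{0i},S_{1i},S_{0i},D_i)$, the measurements $Y_{i1},\dots,Y_{iJ}$ are independent draws from $X_{D_i i}$.
\end{assumption}

Assumption \ref{as:mono} is the condition of \cite{Okamoto2025}, stated for types.
With $\vartheta_L=1$ it is Lee's monotonicity, and part (ii) is automatic.
The parameter of interest is
\[
\tau=\EE[\theta(X_{1i})-\theta(X_{0i})\mid S_{0i}=S_{1i}=1].
\]
By Assumption \ref{as:random}, this is also the always-takers' average effect on $\bar Y_i$, so the parameter is Lee's.

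Write $s_d=\PP[S_i=1\mid D_i=d]$ and
\[
p=\frac{\max\{\vartheta_Ls_0,\ s_0+s_1-1\}}{s_1},\qquad \eta=\EE[\bar Y_i\mid D_i=0,S_i=1].
\]
The number $p\in(0,1]$ is the smallest possible share of always-takers among treated respondents.
The Lee bounds, in the form of \citet[Theorem 1]{Okamoto2025} and with atoms split where necessary, are $[L_J^{\Lee}-\eta,\,U_J^{\Lee}-\eta]$.
Here $L_J^{\Lee}$ and $U_J^{\Lee}$ are the means of the lowest and highest fractions $p$ of $\bar Y_i$ among treated respondents.

\subsection{Random Measurement and Partial Identification}

Assumption \ref{as:random} holds by design if tasks are sampled with replacement from a pool, separately for each respondent and after response is determined, provided that performance on one task is unaffected by the other tasks drawn.
The tasks need not be equally difficult, nor ranked in the same way by different people.
Anything that affects both attendance and performance, such as illness on the day, is part of the type.
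A single fixed test form does not satisfy the assumption automatically.

Let $G$ be the law of $X_{1i}$ given $S_{1i}=1$.
For a law $G'$ on $\cX$, let $L(G')$ and $U(G')$ be the means of the lowest and highest fractions $p$ of $\theta$ under $G'$.
We use the standard identities
\begin{equation}\label{eq:L}
L(G')=\min_{G_1:\,pG_1\le G'}\int\theta\,dG_1=\max_{t\in[0,1]}\Big\{t-\frac1p\int(t-\theta)_+\,dG'\Big\},
\end{equation}
where $G_1$ ranges over probability laws and the maximum is attained at a $p$-quantile of $\theta$.
The noise-free bounds are $[L(G)-\eta,\,U(G)-\eta]$.
They serve as a benchmark, but are in general not identified.
The data identify only
\[
F_J(G)=\int x^{\otimes J}\,dG(x),
\]
the joint law of the measurements of a treated respondent.

\begin{theorem}\label{thm:id}
Suppose the model \eqref{eq:model} and Assumptions \ref{as:indep}--\ref{as:random} hold.
The sharp identified set for $\tau$ is $[L_J-\eta,\,U_J-\eta]$, where $L_J$ and $U_J$ are the minimum and maximum of $\int\theta\,dG_1$ over probability laws $G_1,G_2$ on $\cX$ satisfying
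\begin{equation}\label{eq:LP}
F_J\big(pG_1+(1-p)G_2\big)=F_J(G).
\end{equation}
Moreover,
\[
L_J^{\Lee}\le L_J\le L(G)\le U(G)\le U_J\le U_J^{\Lee},
\]
and the two outer inequalities are equalities when $J=1$.
\end{theorem}

The case $J=1$ recovers the sharpness of the Lee bounds.
A second measurement can already change the conclusion substantially.

\begin{example}\label{ex:two}
Let $J\ge2$, and let $\mu$ and $\sigma^2$ be the mean of $Y_{i1}$ and the covariance of $Y_{i1}$ and $Y_{i2}$ among treated respondents.
These are the mean and variance of $\theta$ under any law with the same $F_J$.
Since the variance between the two components in \eqref{eq:LP} is at most $\sigma^2$,
\[
[L_J,U_J]\subseteq\Big[\mu-\sigma\sqrt{(1-p)/p},\ \mu+\sigma\sqrt{(1-p)/p}\Big].
\]
If treated respondents differ in their scores only by chance, then $\sigma=0$ and $\tau$ is point identified.

Now take two binary measurements, with $p=0.8$, $\mu=0.5$ and $\sigma=0.1$.
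The values $\bar Y_i=0$ and $\bar Y_i=1$ each have probability $0.26$, so $[L_2^{\Lee},U_2^{\Lee}]=[0.375,0.625]$.
The sharp interval is $[L_2,U_2]=[0.45,0.55]$, which is 60\% shorter.
Its lower end is attained by placing the always-takers at $\theta=0.45$ and the other respondents at $\theta=0.7$.
Its upper end is attained by the reflection of this law.
\end{example}

\section{How Much Random Measurement Tightens the Bounds}\label{sec:gain}

\subsection{Motivation and Idea}

We first explain the constants in \eqref{eq:three} informally.
Let $c$ be the $p$-quantile of $\theta$ under $G$.
By \eqref{eq:L}, a lower bound on $L(G)$ requires an upper bound on $\int(c-\theta)_+\,dG$.
Lee's method uses $\EE(c-\bar Y_i)_+$, which is an upper bound by Jensen's inequality.
This blurs the kink at $c$ over a distance $\sqrt{v/J}$, and the loss is proportional to the square of that distance.

The data contain more information, because products of distinct measurements identify the mean of every polynomial of degree $J$ in the type.
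Near a type with variance $v$, such polynomials can follow oscillations in $\theta$ down to the wavelength
\[
h=2\pi\sqrt v/J,
\]
which is much shorter than $\sqrt{v/J}$.
They cannot detect finer ones.
We may therefore gather the population near $c$ into clusters at spacing $h$, with $c$ halfway between two clusters, without changing the distribution of the data.
This raises $\int(c-\theta)_+\,dG$ by about $h^2/24=\pi^2v/(6J^2)$ times the density at $c$.

The theorem below shows that no rearrangement does asymptotically more damage.
Its proof constructs a polynomial that lies above $(c-\theta)_+$ for every type and exceeds it by the same amount on average.
The spacing $h$ varies with the type, and the polynomial has to adapt to it.

\subsection{Assumptions and Main Result}

Suppose $p<1$, and let $c_L$ and $c_U$ be a $p$-quantile and a $(1-p)$-quantile of $\theta$ under $G$.

\begin{assumption}[Continuity at the Trimming Points]\label{as:cont}
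$p<1$ and $G=\int_0^1G_t\,dt$, where $G_t$ is a measure concentrated on $\{x:\theta(x)=t\}$ and $\sup_tG_t(\cX)<\infty$.
At $c\in\{c_L,c_U\}$, the map $t\mapsto G_t$ is weakly continuous and $\int v\,dG_c>0$.
\end{assumption}

Thus $G_t(\cX)$ is the density of $\theta$ at $t$, and $G_t$ is proportional to the conditional law of the type.
The two quantiles are unique under this assumption.
Define
\[
\kappa_L=\frac1p\int v\,dG_{c_L},\qquad \kappa_U=\frac1p\int v\,dG_{c_U}.
\]
The next assumption ensures that the rearrangement described above is available.

\begin{assumption}[Full Support]\label{as:full}
$p<1$ and $\cY=\{y_1,\dots,y_m\}$ with $0=y_1<\dots<y_m=1$.
With $\cX$ identified with the closed probability simplex in $\RR^m$, $G$ has a continuous and strictly positive density $g$ relative to the uniform distribution on $\cX$.
\end{assumption}

Assumption \ref{as:full} implies Assumption \ref{as:cont}, because sections of a convex body by parallel hyperplanes through its interior vary continuously, and $v>0$ in the interior.
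Neither assumption is needed for the validity of any bound in this article.

\begin{theorem}\label{thm:gain}
Suppose the conditions of Theorem \ref{thm:id} hold.
Fix the population and let $J\to\infty$.
\begin{enumerate}
\item[(i)] Under Assumption \ref{as:cont},
\[
J\{L(G)-L_J^{\Lee}\}\to\frac{\kappa_L}{2},\qquad
\limsup_{J\to\infty}J^2\{L(G)-L_J\}\le\frac{\pi^2\kappa_L}{6}.
\]
\item[(ii)] Under Assumption \ref{as:full},
\[
J^2\{L(G)-L_J\}\to\frac{\pi^2\kappa_L}{6}.
\]
\end{enumerate}
The same statements hold for $U_J^{\Lee}-U(G)$ and $U_J-U(G)$, with $\kappa_U$ in place of $\kappa_L$.
\end{theorem}

Part (i) covers continuous as well as discrete measurements.
It implies that coming within a small distance $\delta$ of the noise-free bound takes of order $1/\delta$ measurements per respondent with Lee's method, and at most of order $1/\sqrt\delta$ with the sharp bound.

\section{Estimation and Inference}\label{sec:inference}

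In this section $\cY$ has $m<\infty$ elements.
Other bounded measurements can be rounded randomly and without bias to a finite grid.
Rounding preserves $\tau$ and Assumptions \ref{as:indep}--\ref{as:random}, so the interval below remains valid.

\subsection{A Confidence Interval}

Summarise a respondent's measurements by the vector $N$ that counts how often each value occurs.
It lies in a set $\cN$ with $M=\binom{J+m-1}{m-1}$ elements.
Let $f(G')$ be the distribution of $N$ when types are drawn from $G'$, and let $\hat f$ be its empirical distribution among treated respondents.
Let $n_d$ and $n_{d1}$ be the numbers of individuals and of respondents in arm $d$, and let $\hat s_d$ and $\hat\eta$ be sample analogues.
For $\alpha\in(0,1)$, put
\[
e(l)=\sqrt{\frac{\log(8/\alpha)}{2l}},\qquad
r_n=\sqrt{\frac{2\{M+\log(4/\alpha)\}}{n_{11}}},\qquad
\underline s_d=\hat s_d-e(n_d),
\]
\[
\underline p=\min\Big\{1,\ \frac{\max\{\vartheta_L\underline s_0,\ \underline s_0+\underline s_1-1\}}{\hat s_1+e(n_1)}\Big\}.
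\]
Let $\hat L$ and $\hat U$ be the minimum and maximum of $\int\theta\,dG_1$ over probability laws $G_1,G_2$ with
\begin{equation}\label{eq:CI}
\big\|f\big(\underline pG_1+(1-\underline p)G_2\big)-\hat f\big\|_1\le r_n.
\end{equation}
These are linear programmes over measures on the simplex.
The confidence interval is
\[
[\hat\tau_L,\hat\tau_U]=\big[\hat L-\hat\eta-e(n_{01}),\ \hat U-\hat\eta+e(n_{01})\big].
\]
If an arm has no respondents, if $\underline p\le0$, or if \eqref{eq:CI} is infeasible, we report $[-1,1]$.

\begin{theorem}\label{thm:CI}
Suppose the conditions of Theorem \ref{thm:id} hold and $\cY$ is finite.
\begin{enumerate}
\item[(i)] For all $n$ and $J$, the interval $[\hat\tau_L,\hat\tau_U]$ contains the sharp identified set with probability at least $1-\alpha$.
\item[(ii)] If the population and $J$ are fixed and Assumption \ref{as:full} holds, then $\hat\tau_L-(L_J-\eta)$ and $\hat\tau_U-(U_J-\eta)$ are $O_P(n^{-1/2})$.
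\end{enumerate}
\end{theorem}

\subsection{The Exact Limit of Inference}

The constant hidden in Theorem \ref{thm:CI}(ii) depends on $J$, and polynomials of high degree are hard to estimate.
We now determine how many degrees a sample of size $n$ can use.
Define
\begin{equation}\label{eq:K}
\lambda_k=\prod_{l=0}^{k-1}\frac{J-l}{J+m+l},\qquad K=\max\{k\le J:\ n\lambda_k\ge1\}.
\end{equation}
Call a sequence of intervals $[a_n,b_n]$ \emph{uniformly valid} if
\[
\liminf_{n\to\infty}\ \inf_{P'}\ P'\big[a_n\le\tau(P')\le b_n\big]\ge1-\alpha,
\]
where $P'$ ranges over all models satisfying Assumptions \ref{as:indep}--\ref{as:random} with the given $\cY$ and $\vartheta_L$.

\begin{theorem}\label{thm:limit}
Fix a population satisfying the conditions of Theorem \ref{thm:id} and Assumption \ref{as:full}.
Let $n\to\infty$ and $J=J_n\to\infty$.
\begin{enumerate}
\item[(i)] For every uniformly valid sequence $[a_n,b_n]$ and every $\eps>0$,
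\[
\liminf_{n\to\infty}\PP\Big[a_n\le L(G)-\eta-(1-\eps)\frac{\pi^2\kappa_L}{6K^2}\Big]\ge1-\alpha.
\]
\item[(ii)] If $\log J=o(\log n)$, then
\[
K^2\{L(G)-\eta-\hat\tau_L\}\to_p\frac{\pi^2\kappa_L}{6}.
\]
\end{enumerate}
The corresponding statements hold for $b_n$ and $\hat\tau_U$, with $U(G)$ and $\kappa_U$ and with the signs reversed.
\end{theorem}

Part (i) concerns the population at hand, and applies even to a procedure designed with that population in mind.
The interval in part (ii) attains the same constant without knowing $G$ or computing $K$.

\begin{corollary}\label{cor:share}
Under the conditions of Theorem \ref{thm:limit}(ii),
\[
\frac{L(G)-\eta-\hat\tau_L}{L(G)-L_J^{\Lee}}=(1+o_P(1))\frac{\pi^2J}{3K^2},
\]
and $K$ behaves as follows.
\begin{enumerate}
\item[(a)] $K=J$ if and only if $n\ge\binom{2J+m-1}{J}$, a threshold of size $4^{(1+o(1))J}$.
\item[(b)] If $(\log n)/J\to a\in(0,\log4)$, then $K/J\to z$, where $z\in(0,1)$ solves
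\[
(1+z)\log(1+z)+(1-z)\log(1-z)=a.
\]
\item[(c)] If $(\log n)/J\to0$, then $K/\sqrt{J\log n}\to1$.
\end{enumerate}
\end{corollary}

In case (a), identification is the only constraint to first order, and the remaining share is $\pi^2/(3J)$.
In case (c), the sample size is the constraint, and the remaining share is $\pi^2/(3\log n)$.
The share tends to zero in all three cases.

\begin{remark}
The alternatives used to prove Theorem \ref{thm:limit}(i) satisfy Assumption \ref{as:full}.
Requiring coverage only under that assumption would therefore not help.
Their densities oscillate rapidly, so a known bound on smoothness could exclude them.
\end{remark}

\section{Numerical Illustration}\label{sec:numerical}

Let the measurements be binary, let $\theta$ be uniform on $[0,1]$ among treated respondents, and let $p=1/2$.
Then $L(G)=1/4$ and $\kappa_L=1/2$.
The average $\bar Y_i$ is uniform on $\{0,1/J,\dots,1\}$, so $L_J^{\Lee}=1/4-1/(4J)$ for odd $J$.

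For $J=4l-1$, the sharp bound is $L(G^*)$, where $G^*$ is the $2l$-point Gauss--Legendre rule on $[0,1]$.
Indeed, $G^*$ has the same first $J$ moments as $G$, and it puts mass $1/2$ on each side of $1/2$.
Conversely, let $H$ be the polynomial of degree $2l-1$ that matches $\sqrt u$ and its derivative at the $l$ values of $(\theta-1/2)^2$ taken by the nodes.
The $2l$-th derivative of $\sqrt u$ is negative, so $H(u)\ge\sqrt u$.
Hence
\[
\tfrac12\big\{1/2-\theta+H\big((\theta-1/2)^2\big)\big\}\ge(1/2-\theta)_+,
\]
with equality at every node.
The left side has degree at most $J$, so \eqref{eq:L} gives $L_J\ge L(G^*)$.

\begin{table}[ht]
\centering
\begin{tabular}{l|ccc}
\hline\hline
 & $J=3$ & $J=7$ & $J=15$\\\hline
Lee bound $L_J^{\Lee}$ & 0.1667 & 0.2143 & 0.2333\\
Sharp bound $L_J$ & 0.2113 & 0.2394 & 0.2471\\
Noise-free bound $L(G)$ & 0.2500 & 0.2500 & 0.2500\\\hline
Share of Lee's gap remaining & 0.46 & 0.30 & 0.17\\
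Approximation $\pi^2/(3J)$ & 1.10 & 0.47 & 0.22\\\hline
\end{tabular}
\caption{Lower bounds with binary measurements, uniform types and $p=1/2$.}
\label{tab:num}
\end{table}

Table \ref{tab:num} reports the results.
The sharp bound with 15 measurements is about as tight as the Lee bound with 87.
In this example the asymptotic formula understates the gain at small $J$.
These figures are population values.
The radius in \eqref{eq:CI} was chosen for simplicity, and the interval can be conservative in small samples.

\section{Conclusion}\label{sec:conclusion}

Part of the width of the Lee bounds comes from trimming measurement noise.
When the measurements are drawn independently after attrition, this part can be reduced without restricting the shape of any outcome distribution.
For finitely many measurement values and types with a positive continuous density, we found the exact first-order size of what remains, both in the identified set and in the best uniformly valid confidence interval.

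The width due to real differences between respondents is unaffected, and reducing it calls for other information, such as covariates or the symmetry of \cite{Okamoto2025}.
Our exact constants do not cover type distributions with thin support or continuous measurements, and we have not shown that the limit of inference is attained when $J$ grows as a power of $n$.

\section*{Appendix: Proof of Theorems}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

Replacing every measurement $y$ by $1-y$ exchanges lower and upper bounds.
We therefore treat lower bounds, and write $c=c_L$ and $\kappa=\kappa_L$.
The constant $C$ may change from line to line, but never depends on $n$, $J$ or the degree of a polynomial.

\subsection*{Identification}

\noindent\textbf{Proof of Theorem \ref{thm:id}.}
Consider any population that satisfies the assumptions and generates the observed distribution.
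The always-takers' mean of $\theta(X_{0i})$ equals $\EE[\theta(X_{0i})\mid S_{0i}=1]=\eta$, by Assumption \ref{as:mono}(ii) and then Assumptions \ref{as:indep} and \ref{as:random}.
Their mass is at least $\vartheta_Ls_0$ and at least $s_0+s_1-1$, so their share among treated respondents is at least $p$.
Let $G_1$ be the law of their treated type, and let $G'$ be the law of the type of treated respondents.
Then $pG_1\le G'$ and $F_J(G')=F_J(G)$.
Thus \eqref{eq:LP} holds for some $G_2$, and $\tau=\int\theta\,dG_1-\eta$.

Conversely, take any probability laws $G_1,G_2$.
Give $(S_{0i},S_{1i})=(1,1),(0,1),(1,0),(0,0)$ the probabilities
\[
ps_1,\qquad (1-p)s_1,\qquad s_0-ps_1,\qquad 1-s_0-s_1+ps_1,
\]
which are nonnegative.
Given these indicators, draw $X_{1i}$ from $G_1$ if $S_{0i}=1$ and from $G_2$ otherwise.
Draw $X_{0i}$ independently from the actual law of the type of control respondents.
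Assign treatment independently with its actual probability, and generate measurements as in Assumption \ref{as:random}.
All assumptions hold, and $\tau=\int\theta\,dG_1-\eta$.
The observed distribution is the actual one, except that the measurements of treated respondents have law $F_J(pG_1+(1-p)G_2)$.
Under \eqref{eq:LP} it is exactly the actual one.

The pairs satisfying \eqref{eq:LP} form a nonempty, convex and weakly compact set, so the identified set is the stated interval.
By \eqref{eq:L},
\[
L_J=\min\{L(G'):F_J(G')=F_J(G)\}\le L(G).
\]
For every such $G'$, Jensen's inequality gives $\int(t-\theta)_+\,dG'\le\EE[(t-\bar Y_i)_+\mid D_i=S_i=1]$, so $L(G')\ge L_J^{\Lee}$.
For $J=1$, equality holds when the types are point masses distributed as the observed measurement.
\hfill$\square$

\subsection*{Two Lemmas on the Real Line}

\begin{lemma}\label{lem:layer}
Suppose Assumption \ref{as:cont} holds, $a_l\to\infty$ and $t_l\to c$.
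Let $\varphi_l(x,u)$ be measurable and bounded in absolute value by a fixed integrable function of $u$.
Suppose that for each $u\ne0$, $\varphi_l(\cdot,u)$ converges uniformly to a continuous function $\varphi(\cdot,u)$.
Then
\[
a_l\int\varphi_l\big(x,a_l(\theta(x)-t_l)\big)\,dG(x)\to\int_\RR\int\varphi(x,u)\,dG_c(x)\,du.
\]
\end{lemma}

\begin{proof}
With $G_t=0$ outside $[0,1]$, the left side equals $\int_\RR\int\varphi_l(x,u)\,dG_{t_l+u/a_l}(x)\,du$.
The inner integral converges for every $u\ne0$, and dominated convergence applies.
\end{proof}

The next function belongs to the Beurling--Selberg family \citep{Vaaler1985,Littmann2006}.
We verify the properties that we need.

\begin{lemma}\label{lem:B}
There is an even function $B$ such that $\cE(u)=B(u)-|u|$ satisfies
\[
0\le\cE(u)\le(1+2|u|)^{-2},\qquad \int_\RR\cE(u)\,du=\frac1{12},
\]
and $B(u)=B(0)+u^2\int_{-1}^1\psi(\xi)e^{2\pi\ii\xi u}\,d\xi$ for some integrable $\psi$.
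\end{lemma}

\begin{proof}
Define, with removable singularities filled in,
\[
B(u)=\frac{\cos^2\pi u}{\pi^2}\Big\{2+u\sum_{z\in\mathbb Z+1/2}\frac{\sgn z}{(u-z)^2}\Big\}.
\]
Since $\sum_z(u-z)^{-2}=\pi^2/\cos^2\pi u$, for $u>0$ we have
\[
\cE(u)=\frac{2\cos^2\pi u}{\pi^2}\Big\{1-u\sum_{l\ge0}\frac1{(u+l+1/2)^2}\Big\}.
\]
Using $1/u=\sum_{l\ge0}\{(u+l)(u+l+1)\}^{-1}$, the term in braces is
\[
\frac u4\sum_{l\ge0}\frac1{(u+l)(u+l+1)(u+l+1/2)^2}\in\big[0,(1+2u)^{-2}\big].
\]
This proves the bounds on $\cE$.

Each function $\cos^2(\pi u)/\{\pi^2(u-z)^2\}$ has Fourier transform supported in $[-1,1]$, and these nonnegative functions sum to one.
Hence the distributional Fourier transform of $B$ is supported in $[-1,1]$, and $B$ is entire of exponential type at most $2\pi$.
The function $\{B(u)-B(0)\}/u^2$ is entire, has the same bound on its type, and is square integrable on $\RR$.
The Paley--Wiener theorem gives $\psi$.

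Away from zero, the Fourier transform of $|u|$ is $-1/(2\pi^2\xi^2)$.
Therefore $\hat\cE(\xi)=1/(2\pi^2\xi^2)$ for $|\xi|>1$, and by continuity for $|\xi|=1$.
Since $\cE$ vanishes at the half-integers, Poisson summation gives
\[
0=\sum_{l\in\mathbb Z}(-1)^l\hat\cE(l)=\hat\cE(0)+\frac1{\pi^2}\sum_{l\ge1}\frac{(-1)^l}{l^2}=\hat\cE(0)-\frac1{12}.\qedhere
\]
\end{proof}

\subsection*{Polynomials on the Simplex}

In this subsection $\cY=\{y_1,\dots,y_m\}$, $\cX$ is the simplex, and $\nu$ is the uniform distribution on $\cX$.
Let $\cP_k$ be the polynomials of degree at most $k$ on $\cX$.
Let $\Pi_j$ be the orthogonal projection in $L^2(\nu)$ onto $\cP_j\cap\cP_{j-1}^\perp$, with $\cP_{-1}=\{0\}$.
With $\partial_{il}=\partial/\partial x_i-\partial/\partial x_l$, define
\[
\cA q=\sum_{i<l}\partial_{il}(x_ix_l\,\partial_{il}q),\qquad
\Gamma(\phi)=\sum_{i<l}x_ix_l(\partial_{il}\phi)^2.
\]
Note that $\Gamma(\theta)=v$.
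This identity is the reason that the measurement variance determines the local resolution.

We recall two standard facts; for the first, see also \cite{DX2014}.
The operator $\cA$ is symmetric on smooth functions, because $x_ix_l$ vanishes at both ends of every segment of $\cX$ in the direction $\partial_{il}$.
Put $\mu_j=j(j+m-1)$.
Calculation on monomials shows that $\cA+\mu_j$ maps $\cP_j$ into $\cP_{j-1}$.
By symmetry it vanishes on $\cP_j\cap\cP_{j-1}^\perp$, so
\begin{equation}\label{eq:kill}
\Pi_j(\cA+\mu_j)w=0\quad\text{for every smooth }w.
\end{equation}
Second, Markov's inequality on a convex body states that $\|\nabla q\|_\infty\le Cj^2\|q\|_\infty$ for $q\in\cP_j$ \citep{Wilhelmsen1974}.
Thus $|q|\ge\|q\|_\infty/2$ on a set of $\nu$-measure at least $C^{-1}(1+j)^{-2(m-1)}$, and
\begin{equation}\label{eq:nik}
\|q\|_\infty\le C(1+j)^{m-1}\|q\|_2 .
\end{equation}
The next lemma is a non-stationary phase estimate.

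\begin{lemma}\label{lem:phase}
Let $a$ be smooth on $\cX$, let $\phi$ be real and smooth on a neighbourhood of $\supp a$, and let $\rho,\beta>0$.
There is a constant $C$ with the following property.
If $j\ge0$, $\omega\in\RR$ and $\Omega=\max\{1,j,|\omega|\}$ satisfy
\[
|\mu_j-\omega^2\Gamma(\phi)|\ge\rho\,\Omega^2\quad\text{on }\supp a,
\]
then $\|\Pi_j(ae^{\ii\omega\phi})\|_\infty\le C\Omega^{-\beta}$.
\end{lemma}

\begin{proof}
For smooth $b$ supported in $\supp a$,
\[
\cA(be^{\ii\omega\phi})=\{-\omega^2\Gamma(\phi)b+\ii\omega\mathcal Bb+\cA b\}e^{\ii\omega\phi},
\]
where $\mathcal B$ is a first-order differential operator that depends only on $\phi$.
Put $w=\{\mu_j-\omega^2\Gamma(\phi)\}/\Omega^2$.
On $\supp a$ we have $|w|\ge\rho$, and each derivative of $w$ is bounded uniformly in $j$ and $\omega$.
Define $\mathcal Tb=\ii(\omega/\Omega)\mathcal B(b/w)+\Omega^{-1}\cA(b/w)$.
Then
\[
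\Omega^{-2}(\cA+\mu_j)\{(b/w)e^{\ii\omega\phi}\}=(b+\Omega^{-1}\mathcal Tb)e^{\ii\omega\phi}.
\]
By \eqref{eq:kill}, $\Pi_j(be^{\ii\omega\phi})=-\Omega^{-1}\Pi_j\{(\mathcal Tb)e^{\ii\omega\phi}\}$.
The operator $\mathcal T$ does not enlarge supports, and $\|\mathcal Tb\|_{C^r}\le C_r\|b\|_{C^{r+2}}$ uniformly in $j$ and $\omega$.
Iterating $l$ times gives $\|\Pi_j(ae^{\ii\omega\phi})\|_2\le C_l\Omega^{-l}$.
Take $l\ge\beta+m-1$ and use \eqref{eq:nik}.
\end{proof}

The next two lemmas give the polynomial majorant and the rearrangement that matches it.

\begin{lemma}\label{lem:major}
Suppose Assumption \ref{as:cont} holds, and let $\eps>0$.
For all large $k$ there are uniformly bounded polynomials $q_k\in\cP_k$ such that $q_k\ge(c-\theta)_+$ on $\cX$ and
\[
c-\frac1p\int q_k\,dG\ge L(G)-(1+\eps)\frac{\pi^2\kappa}{6k^2}.
\]
\end{lemma}

\begin{proof}
Fix $\delta>0$, and put $\sigma=\sqrt{v+\delta}$ and $\phi=(\theta-c)/\sigma$.
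On the compact set $\{\theta=c\}$ we have $\Gamma(\phi)=v/(v+\delta)<1$.
Hence there are $\rho>0$ and a smooth function $\chi$ of $\theta$, with $0\le\chi\le1$ and $\chi=1$ near $\theta=c$, such that $\Gamma(\phi)\le1-\rho$ on $\supp\chi$.
Define
\[
Q_k=(c-\theta)_++\frac{\pi\chi\sigma}{k}\,\cE\Big(\frac{k\phi}{2\pi}\Big)\ \ge\ (c-\theta)_+ .
\]
Using $(c-\theta)_+=(c-\theta+|\theta-c|)/2$ and Lemma \ref{lem:B}, we obtain
\[
Q_k=\frac{c-\theta+(1-\chi)|\theta-c|}{2}+\frac{\pi B(0)}{k}\chi\sigma
+\frac{k}{4\pi}\int_{-1}^1\psi(\xi)\,\chi\sigma\phi^2e^{\ii\xi k\phi}\,d\xi .
\]
The first two terms are bounded multiples of fixed smooth functions, and Lemma \ref{lem:phase} applies to them with $\omega=0$.
For the third, let $j>k$ and $\omega=\xi k$.
Then $\Omega=j$ and $\mu_j-\omega^2\Gamma(\phi)\ge\rho j^2$ on $\supp\chi$, so the lemma applies again.
With $\beta=5$ it gives $\|\Pi_jQ_k\|_\infty\le Ckj^{-5}$ for all $j>k$.
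The expansion of $Q_k$ therefore converges uniformly, and
\[
\Big\|Q_k-\sum_{j\le k}\Pi_jQ_k\Big\|_\infty\le C_0k^{-3}
\]
for some $C_0$.
Set $q_k=\sum_{j\le k}\Pi_jQ_k+C_0k^{-3}$.
Then $Q_k\le q_k\le Q_k+2C_0k^{-3}$, so the $q_k$ are uniformly bounded majorants of $(c-\theta)_+$.

Apply Lemma \ref{lem:layer} with $\varphi(x,u)=\pi\chi\sigma\,\cE(u/(2\pi\sigma))$.
Since $\int\cE=1/12$,
\[
k^2\int\{q_k-(c-\theta)_+\}\,dG\to\frac{\pi^2}{6}\int(v+\delta)\,dG_c .
\]
Recall that $L(G)=c-p^{-1}\int(c-\theta)_+\,dG$, and take $\delta$ small.
\end{proof}

\begin{lemma}\label{lem:comb}
Suppose Assumption \ref{as:full} holds, and let $\eps\in(0,1)$.
For all large $k$ there are laws $G^{(k)}$ with positive, continuous and uniformly bounded densities $g_k$ such that $g_k-g$ is orthogonal to $\cP_k$ and
\[
L(G^{(k)})\le L(G)-(1-\eps)\frac{\pi^2\kappa}{6k^2}.
\]
\end{lemma}

\begin{proof}
Fix $\delta\in(0,1/2)$ and an integer $R\ge1$.
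Write $\nu=\int\nu_t\,dt$ as in Assumption \ref{as:cont}, so that $G_c=g\nu_c$.
In the interior of $\cX$, put $\phi=(1+\delta)(\theta-c)/\sqrt v$.
There $\Gamma(\phi)=(1+\delta)^2$ on $\{\theta=c\}$.
The boundary of $\cX$ is $\nu_c$-null, so we can choose a smooth $a$, compactly supported in the interior, with
\[
0\le a\le(1-\delta)g,\qquad \int av\,d\nu_c\ge(1-2\delta)p\kappa .
\]
After multiplying $a$ by a cutoff in $\theta$ that equals one at $c$, we may also assume $\Gamma(\phi)\ge1+\delta$ on $\supp a$.

Let
\[
W(u)=2\sum_{l=1}^R(-1)^l\Big(1-\frac l{R+1}\Big)\cos lu .
\]
The function $1+W$ is a translate of the Fej\'er kernel, so $W\ge-1$.
Define
\[
g_k=g+aW(k\phi)-\sum_{j\le k}\Pi_j\{aW(k\phi)\}.
\]
Then $g_k-g$ is orthogonal to $\cP_k$, and in particular $\int g_k\,d\nu=1$.
For $j\le k$ and $\omega=\pm lk$ with $1\le l\le R$, we have $\omega^2\Gamma(\phi)-\mu_j\ge\delta\omega^2/2$ on $\supp a$ once $k$ is large.
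By Lemma \ref{lem:phase} with $\beta=4$, the sum in the definition of $g_k$ is uniformly $O(k^{-3})$.
Hence the $g_k$ are continuous and uniformly bounded, and $g_k\ge\delta g/2$ for large $k$.

The gradient of $\phi$ does not vanish on $\supp a$.
The images under $\phi$ of the measures $a\,d\nu$ and $(1+\delta)^{-1}a\sqrt v\,d\nu$ therefore have smooth, compactly supported densities $A_0$ and $A_1$.
On $\{\theta=c\}$, the derivative of $\phi$ with respect to $\theta$ is $(1+\delta)/\sqrt v$, so
\[
A_1(0)=(1+\delta)^{-2}\int av\,d\nu_c .
\]
We have $c-\theta=-\phi\sqrt v/(1+\delta)$.
Integration by parts gives, as $\omega\to\infty$,
\begin{align*}
\int_{\theta\le c}a\cos(\omega\phi)\,d\nu&=\int_{-\infty}^0A_0(u)\cos(\omega u)\,du=O(\omega^{-2}),\\
\int(c-\theta)_+\,a\cos(\omega\phi)\,d\nu&=-\int_{-\infty}^0uA_1(u)\cos(\omega u)\,du=-\frac{A_1(0)}{\omega^2}+O(\omega^{-3}).
\end{align*}
Summing over the terms of $W$ yields
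\begin{equation}\label{eq:shift}
G^{(k)}(\theta\le c)=p+O(k^{-2}),\qquad
\int(c-\theta)_+\,d(G^{(k)}-G)=\frac{\gamma_RA_1(0)}{k^2}+O(k^{-3}),
\end{equation}
where $\gamma_R=2\sum_{l=1}^R(-1)^{l+1}\{1-l/(R+1)\}l^{-2}$.
Note that $\gamma_R\to\pi^2/6$ as $R\to\infty$.

It remains to account for the movement of the trimming point.
The function $\ell_k(t)=t-p^{-1}\int(t-\theta)_+\,dG^{(k)}$ is concave, and $\ell_k'(c)=O(k^{-2})$ by \eqref{eq:shift}.
It is maximised at the $p$-quantile $t_k$ of $\theta$ under $G^{(k)}$.
Since $g_k\ge\delta g/2$, the first part of \eqref{eq:shift} implies $t_k\to c$.
Therefore
\[
L(G^{(k)})\le\ell_k(c)+|\ell_k'(c)|\,|t_k-c|
\le L(G)-\frac{1-2\delta}{(1+\delta)^2}\,\frac{\gamma_R\kappa}{k^2}+o(k^{-2})
\]
whenever $\gamma_R>0$.
Choose $\delta$ small and $R$ large.
\end{proof}

The last lemma relates polynomial degree to sampling error.
The numbers $\lambda_k$ in \eqref{eq:K}, which vanish for $k>J$, are the eigenvalues of the Bernstein--Durrmeyer operator \citep{Derriennic1985}.

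\begin{lemma}\label{lem:svd}
\begin{enumerate}
\item[(i)] For $k\le J$ and $q\in\cP_k$, there is $h:\cN\to\RR$ such that $\EE[h(N)\mid x]=q(x)$ for every type $x$, and $\|h\|_\infty\le(M/\lambda_k)^{1/2}\|q\|_\infty$.
\item[(ii)] Under Assumption \ref{as:full}, if $G'$ has a density $g'\in L^2(\nu)$ with $g'-g$ orthogonal to $\cP_k$, then
$\chi^2(f(G'),f(G))\le\lambda_k\|g'-g\|_2^2/\min g$.
\item[(iii)] Under Assumption \ref{as:full} and for fixed $J$, every probability vector on $\cN$ sufficiently close to $f(G)$ equals $f(G')$ for some $G'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Draw the type $X$ from $\nu$.
Then $N$ is uniform on $\cN$, and $X$ given $N$ is Dirichlet with parameters $N_i+1$.
Let $Tq(N)=\EE[q(X)\mid N]$, whose adjoint is $T^*h(x)=\EE[h(N)\mid X=x]$.
A law with density $g'$ has $f(G')=Tg'/M$.
For a monomial $x^\gamma$ of degree $j$,
\[
Tx^\gamma=\frac{\prod_i(N_i+1)\cdots(N_i+\gamma_i)}{(J+m)\cdots(J+m+j-1)}.
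\]
The factorial moments of the multinomial distribution then give $T^*Tx^\gamma-\lambda_jx^\gamma\in\cP_{j-1}$.
Since $T^*T$ is self-adjoint, $T^*T=\sum_j\lambda_j\Pi_j$.
The $\lambda_j$ are nonincreasing.

For (i), take $h=T\sum_{j\le k}\lambda_j^{-1}\Pi_jq$.
Then $T^*h=q$ and
\[
\|h\|_\infty^2\le M\,\EE[h(N)^2]=M\sum_{j\le k}\lambda_j^{-1}\|\Pi_jq\|_2^2\le M\|q\|_\infty^2/\lambda_k .
\]
For (ii), use $Tg\ge\min g$ and $\EE[\{T(g'-g)\}^2]\le\lambda_k\|g'-g\|_2^2$.
For (iii), $T$ is injective on $\cP_J$, which has dimension $M$, so it maps $\cP_J$ onto the functions on $\cN$.
A small perturbation of $f(G)$ with total mass zero is thus $Tq/M$ for a uniformly small polynomial $q$ with $\int q\,d\nu=0$.
Then $g+q$ is a density.
\end{proof}

\subsection*{The Main Results}

\noindent\textbf{Proof of Theorem \ref{thm:gain}.}
We begin with the Lee bound.
Put $\ell(t)=t-p^{-1}\int(t-\theta)_+\,dG$ and
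\[
\Delta_J(t)=\EE[(t-\bar Y_i)_+\mid D_i=S_i=1]-\int(t-\theta)_+\,dG\in[0,J^{-1/2}].
\]
Then $L_J^{\Lee}$ is the maximum of $\ell-\Delta_J/p$ on $[0,1]$.
Since $c$ is the unique maximiser of $\ell$, any maximisers $t_J$ converge to $c$, and
\begin{equation}\label{eq:sandwich}
\Delta_J(t_J)\le p\{L(G)-L_J^{\Lee}\}\le\Delta_J(c).
\end{equation}
For a respondent of type $x$, let $V_J=\sqrt J\{\bar Y_i-\theta(x)\}$ and
\[
\varphi_J(x,u)=\EE\big[(-\sgn(u)V_J-|u|)_+\mid x\big].
\]
Considering $\theta>t$ and $\theta<t$ separately gives
\[
J\Delta_J(t)=\sqrt J\int\varphi_J\big(x,\sqrt J(\theta(x)-t)\big)\,dG(x).
\]
Hoeffding's inequality gives the integrable bound $\varphi_J(x,u)\le\int_{|u|}^\infty e^{-2z^2}dz$.
Let $Z$ be standard normal.
Along any sequence $x_J\to x$, the Lindeberg theorem and uniform integrability give
\[
\varphi_J(x_J,u)\to\varphi(x,u)=\EE\big(\sqrt{v(x)}\,Z-|u|\big)_+\qquad(u\ne0).
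\]
Since $\cX$ is compact, the convergence is uniform in $x$.
Also $\int\varphi(x,u)\,du=v(x)/2$.
By Lemma \ref{lem:layer}, both $J\Delta_J(t_J)$ and $J\Delta_J(c)$ converge to $p\kappa/2$.
The first claim follows from \eqref{eq:sandwich}.

For the second claim, suppose first that $\cY$ is finite.
If $F_J(G')=F_J(G)$, then $G'$ and $G$ give the same mean to every element of $\cP_J$.
By \eqref{eq:L} and Lemma \ref{lem:major},
\[
L(G')\ge c-\frac1p\int q_J\,dG'=c-\frac1p\int q_J\,dG\ge L(G)-(1+\eps)\frac{\pi^2\kappa}{6J^2}.
\]
This proves the claim, as $\eps$ is arbitrary.

For general $\cY$, round each measurement independently and without bias to an adjacent point of $\{0,1/(m-1),\dots,1\}$.
The induced map on types is continuous, preserves $\theta$, and increases $v$ by at most $1/\{4(m-1)^2\}$.
The image of $G$ therefore satisfies Assumption \ref{as:cont}, with a constant at most $\kappa+G_c(\cX)/\{4p(m-1)^2\}$.
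Laws with the same $F_J$ still have the same $F_J$ after rounding, and their values of $L$ are unchanged.
Apply the finite case and then let $m\to\infty$.

For (ii), the law $G^{(J)}$ in Lemma \ref{lem:comb} has $F_J(G^{(J)})=F_J(G)$.
Hence $L_J\le L(G^{(J)})$, which gives the matching inequality.
\hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:CI}.}
Write $L(G';p')$ for the trimmed mean with retained share $p'$.
It is nondecreasing in $p'$, and its derivative is at most $1/p'$ almost everywhere.
When \eqref{eq:CI} is feasible and $\underline p>0$,
\begin{equation}\label{eq:Lhat}
\hat L=\min\{L(G';\underline p):\|f(G')-\hat f\|_1\le r_n\}.
\end{equation}
The count vector is sufficient for the type, so $f(G')=f(G)$ if and only if $F_J(G')=F_J(G)$.

Given the treatment and response indicators, Hoeffding's inequality and a union bound over subsets of $\cN$ give
\begin{equation}\label{eq:l1}
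\PP\big[\|\hat f-f(G)\|_1>r\mid (D_i,S_i)_{i\le n}\big]\le2^Me^{-n_{11}r^2/2}.
\end{equation}
For $r=r_n$ this is at most $\alpha/4$.
By Hoeffding's inequality, each of the events $|\hat s_d-s_d|>e(n_d)$, $d=0,1$, and $|\hat\eta-\eta|>e(n_{01})$ also has probability at most $\alpha/4$.
Outside these four events, either the interval is $[-1,1]$, or $0<\underline p\le p$ and every $G'$ with $F_J(G')=F_J(G)$ is feasible in \eqref{eq:Lhat}.
In both cases the interval contains the identified set, which proves (i).

For (ii), the function $f'\mapsto\min\{L(G'):f(G')=f'\}$ is the value of a linear programme as a function of its right-hand side, and so is convex.
By Lemma \ref{lem:svd}(iii), it is finite on a relative neighbourhood of $f(G)$, and hence is Lipschitz near $f(G)$.
The same lemma shows that \eqref{eq:CI} is feasible with probability tending to one.
Finally, $r_n$, $\|\hat f-f(G)\|_1$, $\underline p-p$, $\hat\eta-\eta$ and $e(n_{01})$ are all $O_P(n^{-1/2})$.
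The claim follows from \eqref{eq:Lhat}.
\hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:limit}.}
For fixed $k$ we have $\lambda_k\to1$ as $J\to\infty$, so $K\to\infty$.
Fix $\delta\in(0,1)$, and put
\[
k_-=\lfloor(1-\delta)K\rfloor,\qquad k_+=\lceil(1+\delta)(K+1)\rceil .
\]
The sequence $-\log\lambda_k$ is convex on $\{0,\dots,J\}$ and vanishes at zero.
Together with $\lambda_K\ge1/n>\lambda_{K+1}$ and $\lambda_k=0$ for $k>J$, this gives
\begin{equation}\label{eq:kpm}
\lambda_{k_-}\ge n^{-1+\delta},\qquad \lambda_{k_+}\le n^{-1-\delta}.
\end{equation}
Let $G^+=G^{(k_+)}$ be given by Lemma \ref{lem:comb} with $\delta$ in place of $\eps$.
By Lemma \ref{lem:svd}(ii) and \eqref{eq:kpm},
\begin{equation}\label{eq:alt}
\chi^2\big(f(G^+),f(G)\big)\le Cn^{-1-\delta},\qquad
L(G^+)\le L(G)-\frac{1-\delta+o(1)}{(1+\delta)^2}\,\frac{\pi^2\kappa}{6K^2}.
\end{equation}

(i) Use the construction in the proof of Theorem \ref{thm:id}, with $G_1$ the lowest fraction $p$ of $G^+$ and $G_2$ the remainder.
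This gives a model $P^+$ satisfying Assumptions \ref{as:indep}--\ref{as:random}, with $\tau(P^+)=L(G^+)-\eta$.
Its observed distribution differs from the true one only in the measurements of treated respondents.
By sufficiency of $N$ and \eqref{eq:alt}, the $\chi^2$ divergence between the laws of the two samples is at most $(1+Cn^{-1-\delta})^n-1\to0$.
Their total variation distance therefore tends to zero, and
\[
\PP[a_n\le L(G^+)-\eta]\ge P^+[a_n\le\tau(P^+)]-o(1)\ge1-\alpha-o(1).
\]
Use the second part of \eqref{eq:alt} with $\delta$ sufficiently small.

(ii) Since $M\to\infty$, \eqref{eq:l1} shows that $\|\hat f-f(G)\|_1\le0.9r_n$ with probability at least $1-2^Me^{-0.81M}-o(1)\to1$.
By \eqref{eq:alt}, $\|f(G^+)-f(G)\|_1=o(n^{-1/2})$, while $r_n\ge n^{-1/2}$.
Thus $G^+$ is feasible in \eqref{eq:Lhat} with probability tending to one, and
\[
\hat L\le L(G^+)+O_P(n^{-1/2}).
\]
For the opposite inequality, take $q=q_{k_-}$ from Lemma \ref{lem:major} with $\delta$ in place of $\eps$, and take $h$ from Lemma \ref{lem:svd}(i).
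With probability tending to one, every feasible $G'$ satisfies $\|f(G')-f(G)\|_1\le2r_n$.
By \eqref{eq:kpm}, uniformly over these laws,
\[
\Big|\int q\,d(G'-G)\Big|\le2r_n\|h\|_\infty=O_P(Mn^{-\delta/2}).
\]
Then \eqref{eq:L} and \eqref{eq:Lhat} give
\[
\hat L\ge L(G)-\frac{1+\delta+o(1)}{(1-\delta)^2}\,\frac{\pi^2\kappa}{6K^2}-O_P(Mn^{-\delta/2}).
\]
We have $K\le J=n^{o(1)}$ and $M\le(J+1)^{m-1}=n^{o(1)}$.
Both remainder terms are therefore $o_P(K^{-2})$, as are $\hat\eta-\eta$ and $e(n_{01})$.
Letting $\delta\downarrow0$ completes the proof.
\hfill$\square$

\medskip
\noindent\textbf{Proof of Corollary \ref{cor:share}.}
The ratio follows from Theorems \ref{thm:gain}(i) and \ref{thm:limit}(ii).
Part (a) follows from $1/\lambda_J=\binom{2J+m-1}{J}$ and Stirling's formula.
For the other parts, write
\[
-\log\lambda_k=\sum_{l=0}^{k-1}\log\frac{J+m+l}{J-l}.
\]
If $k/J\to z\in(0,1)$, this sum divided by $J$ converges to
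\[
\int_0^z\log\frac{1+u}{1-u}\,du=(1+z)\log(1+z)+(1-z)\log(1-z).
\]
The limit increases strictly from $0$ to $\log4$, which gives (b).
If $k\to\infty$ and $k/J\to0$, the sum is $(1+o(1))k^2/J$.
Taking $k=\lfloor(1\pm\delta)\sqrt{J\log n}\rfloor$ for arbitrarily small $\delta$ gives (c).
\hfill$\square$

\end{document}
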